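# Identifiability of Piecewise-Affine Generative Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models with piecewise-affine (PWA) decoders and Gaussian mixture model (GMM) priors are known to be identifiable under injectivity or symmetry-breaking conditions. We prove that these conditions cannot be completed to an effective exact criterion. Fix a generic two-component prior in dimension $d\ge8$. From any Turing machine we construct a decoder that is identifiable, together with its prior, if the machine runs forever. If the machine halts, even the prior is not identifiable up to an affine map. Law, posterior and map identifiability are therefore all undecidable, although the models satisfy every truth-side hypothesis of Wu's identifiability theorem. Map identifiability is also undecidable for generic diagonal priors with $K\ge2$ components when $d\ge K+6$. When both decoders are ReLU networks and share a generic two-component prior, the problem becomes decidable, and we show that it is coNEXP-complete already in the plane.

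## 1 Introduction

Identifiability theory has produced increasingly weak sufficient conditions. Let $X=f(Z)$, with $f$ a PWA map and $Z$ a Gaussian mixture. Kivva et al. [10] showed that the law of $X$ determines an injective continuous $f$, and the law of $Z$, up to an affine change of latent coordinates. Wu [18] removed injectivity and continuity, using three conditions called contrasts: (MST) on the prior, (USB) on the decoder, and (AD) on their interaction. Only (AD) is also imposed on the competing model, the *estimator*. Wu leaves its necessity open and asks whether algebraic conditions of this kind describe the limits of identifiability.

We show that no checkable condition describes those limits. Once the estimator is unrestricted, deciding identifiability is as hard as deciding that a program never halts. This remains true when the true model satisfies all three contrasts.

The obstruction is a linear relation among affine images of the prior. Let $p$ mix two axis-aligned Gaussians with means $(0,1)$ and $(1,0)$. Let $a$ and $b$ negate the first and second coordinate. Each preserves one component, so
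$$
p+ab\,p=a\,p+b\,p. \tag{1}
$$
Generically $p$ has no affine symmetry, and yet two overlapping branches $\{1,ab\}$ give the same density as $\{a,b\}$.

These relations interact through the latent space. Exchanging one pair of branches for the other frees some latent points and claims others. Every latent point must be decoded exactly once, so one exchange forces further ones. We make this chain of exchanges follow a computation. It can be completed with finitely many polyhedral pieces exactly when the computation halts.

**Table 1.** The complexity of identifiability. The last three rows hold for a fixed generic two-component prior.

| True model | Estimators | Status | Ref. |
|---|---|---|---|
| injective, (MST) | all | always identifiable | Prop. 7 |
| arbitrary | satisfying (AD) | decidable | Prop. 7 |
| ReLU network, $d\ge2$ | ReLU networks, same prior | coNEXP-complete | Thm. 6 |
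| at most 2-to-1, all contrasts, $d\ge8$ | all | map level undecidable | Thm. 4 |
| at most 4-to-1, all contrasts, $d\ge8$ | all | law, posterior and map levels undecidable | Thm. 5 |

**Contributions.**

1. *Undecidability throughout the hierarchy.* No algorithm separates the models that are map identifiable from those that are not even law identifiable. *Takeaway:* every effective system of sufficient conditions misses identifiable models.
2. *The exact complexity for ReLU networks.* *Takeaway:* identifiability of a network has no polynomial-time test and no short certificates, without any complexity assumption.
3. *The role of the estimator-side assumption.* It is enough to make the problem decidable, and it cannot be weakened to its chamber-wise form. *Takeaway:* the three contrasts on the truth alone do not identify even the prior.

## 2 Related Work

**PWA decoders with mixture priors.** The closest work is [10, 18]. Both give sufficient conditions and individual non-identifiable examples, and we use their method of matching Gaussian terms locally. Our passage from map to law identifiability builds on the fold example in [18], where reflecting one component leaves the law of $|Z|$ unchanged. Xi and Bloem-Reddy [19] characterize the indeterminacies of injective generators through latent transformations. We know of no earlier computational lower bound for identifiability in the PWA–GMM class.

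**Decision problems for piecewise-affine maps.** Injectivity of a ReLU layer is coNP-complete [6]. Identifiability of network weights from the input–output function [8] is a different question, since there the inputs are observed. Iterated PWA maps can simulate Turing machines [9, 12]. Our decoder is applied only once, and the computation arises from the equality of two distributions.

**Discrete tomography.** Relation (1) is a Gaussian analogue of Ryser's interchange for matrices with given margins [15]. Reconstruction and uniqueness problems for lattice sets and coloured grids are known to be hard [5, 7]. Our ReLU reduction uses a problem of this kind. We also use network folding [17], bit extraction [2], and a step counter to exclude polyhedral invariants, as in [11].

## 3 Setup and preparations

### 3.1 PWA maps and Gaussian mixtures

We use the model class of [18]. Sets and maps are compared up to Lebesgue-null sets. A *polyhedral set* is a finite union of convex polyhedra.

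A *PWA map* $f:\mathbb R^d\to\mathbb R^d$ consists of finitely many distinct affine bijections $\beta$, its *rules*, with polyhedral domains $P_\beta$ of positive measure that partition $\mathbb R^d$. A *GMM* is a probability measure $p=\sum_{k=1}^Kw_kN_k$ with positive weights and distinct nondegenerate Gaussians $N_k=\mathcal N(\mu_k,\Sigma_k)$. We write $\beta p$ for the pushforward by an affine map.

A rule $\beta$ is *active* at $x$ if $x\in\beta P_\beta$. A *chamber* is a maximal connected open set with a constant set of active rules. The Gaussians $\beta N_k$ are the *atoms*. The three contrasts are as follows.

- **(AD)** Distinct pairs $(\beta,k)$ give distinct atoms. *Chamber-wise* (AD) requires this only for rules active on a common chamber.
- **(USB)** Either there is one chamber, or each rule is the only one to leave, or the only one to enter, the active set across some boundary between adjacent chambers.
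- **(MST)** The identity is the only affine bijection preserving $p$.

### 3.2 Identifiability

An *estimator* for $(f,p)$ is a PWA–GMM pair $(g,q)$ on $\mathbb R^d$ with $g_\sharp q=f_\sharp p$. Its parameters may be real, and it may have any finite number of rules and components.

The model is *law identifiable* (LID) if every estimator satisfies $p=\alpha q$ for some affine bijection $\alpha$. It is *map identifiable* (MID) if $\alpha$ can be chosen so that also $g=f\circ\alpha$. It is *posterior identifiable* if some $\alpha$ carries the estimator's posterior to the true posterior at almost every observation. We have
$$
\text{MID}\ \Longrightarrow\ \text{posterior identifiability}\ \Longrightarrow\ \text{LID}.
$$
The first implication holds because MID matches the joint laws of latent and observation. The second follows by integrating over the observation.

### 3.3 Local mixtures and covers

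The *local mixture* at $x$ is the measure $\mathcal M(x)=\sum\beta p$, summed over the rules of $f$ active at $x$. A *$q$-cover* of a measure $\mathcal M$ is a finite set $\mathcal B$ of affine bijections with $\sum_{\beta\in\mathcal B}\beta q=\mathcal M$.

**Lemma 1 (Local matching; see [10, 18]).** *A PWA–GMM pair $(g,q)$ is an estimator if and only if its active rules form a $q$-cover of $\mathcal M(x)$ at almost every $x$.*

*Proof.* The density of $f_\sharp p$ at $x$ equals the density of $\mathcal M(x)$ at $x$, and likewise for $(g,q)$. Off finitely many hyperplanes, both active sets are locally constant. Two finite Gaussian mixtures that agree on an open set agree everywhere, by analyticity. ∎

Comparing masses shows that $f$ and $g$ have equally many active rules. Distinct Gaussians are linearly independent [20], so a cover must reproduce each atom with its total weight.

### 3.4 Admissible priors

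**Definition.** A GMM with $K\ge2$ components and diagonal covariances is *admissible* if:

1. its weights are pairwise distinct;
2. in each coordinate, its $K$ means are pairwise distinct;
3. the diagonal entries of $\Sigma_2\Sigma_1^{-1}$ are pairwise distinct, and $\det\Sigma_1\ne\det\Sigma_2$.

Almost every diagonal GMM with $K\ge2$ is admissible. By simultaneous diagonalization, almost every two-component GMM is an affine image of an admissible one.

**Lemma 2 (Rigidity).** *Let $p$ be admissible. An affine bijection whose linear part preserves both $\Sigma_1$ and $\Sigma_2$ acts on each coordinate as $t\mapsto\pm t+\mathrm{const}$. In particular, $p$ satisfies (MST).*

*Proof.* The linear part commutes with $\Sigma_2\Sigma_1^{-1}$, so it is diagonal. It preserves $\Sigma_1$, so its entries are $\pm1$. A symmetry of $p$ fixes each component, because the weights differ. It therefore fixes two distinct points in each coordinate, and is the identity. ∎

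## 4 Theoretical results

Complete proofs are in Appendix A. There we rescale the coordinates to place certain means at integers. For rational $p$, the decoders we construct are also rational in the original coordinates.

**Proof strategy.** By Lemma 1, an estimator is a polyhedral choice of covers on the observation space whose preimages partition the latent space. We build decoders for which all covers can be listed. The partition requirement then becomes a combinatorial problem that we are free to design.

### 4.1 Switches

A *$k$-mirror* is the reflection of one coordinate about the mean of $N_k$. A *switch group* $\Gamma$ is generated by $\tau_1,\dots,\tau_K$, where $\tau_k$ is a $k$-mirror and the $K$ reflected coordinates are distinct. Let $\Gamma^0$ and $\Gamma^1$ be its even and odd elements.

**Lemma 3 (A switch has two states).** *Let $p$ be admissible and $d>K$. The measure $\sum_{\gamma\in\Gamma^0}\gamma p$ has $K2^{K-1}$ distinct atoms. Its $p$-covers are exactly $\Gamma^0$ and $\Gamma^1$.*

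For $K=2$, these covers are the two sides of (1).

### 4.2 Map identifiability

**Theorem 4 (MID is undecidable).** *Fix an admissible prior $p$ with $K$ components on $\mathbb R^d$, where $d\ge K+6$. From a Turing machine $M$ one can compute a PWA map $f_M$, at most $2^{K-1}$-to-one, such that $(f_M,p)$ satisfies (AD), (USB) and (MST), and*
$$
(f_M,p)\text{ is MID}\iff M\text{ does not halt}.
$$
*The same equivalence holds if estimators must use the prior $p$.*

*Proof sketch.* A 1-mirror and a 2-mirror in the same coordinate compose to a translation, which can increment a counter. We attach a switch to each elementary step of a reversible counter machine. Changing one switch claims latent points held by the next, so changes propagate along the run. A clock coordinate prevents an infinite run from forming a polyhedral set. ∎

### 4.3 Law and posterior identifiability

**Theorem 5 (The hierarchy is undecidable).** *Fix an admissible two-component prior $p$ on $\mathbb R^d$, where $d\ge8$. From a Turing machine $M$ one can compute a PWA map $f_M$, at most four-to-one, such that $(f_M,p)$ satisfies (AD), (USB) and (MST), and:*

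1. *if $M$ does not halt, then $(f_M,p)$ is MID;*
2. *if $M$ halts, then $(f_M,p)$ is not LID, and this is witnessed by an estimator satisfying (MST) and chamber-wise (AD).*

*Hence every property that follows from MID and implies LID is undecidable.*

*Proof sketch.* We fold the previous decoder across a hyperplane. Up to affine maps, this leaves two candidate priors: $p$, and the mixture $q$ obtained by reflecting one component. We twist the fold at the first switch of the computation, so that $p$ forces this switch off and $q$ forces it on. ∎

**Remark (Form of the decoders).** In the rescaled coordinates, the decoders in both theorems are axis-aligned decision trees with integer thresholds. Every rule has the form $z\mapsto\operatorname{diag}(\pm1)z+b$ with $b\in\mathbb Z^d$.

### 4.4 ReLU networks

The maps above are discontinuous. Requiring continuity makes the problem decidable, but it remains intractable.

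**Theorem 6 (ReLU decoders).** *Fix a rational admissible two-component prior $p$ on $\mathbb R^d$, where $d\ge2$. The following problem is coNEXP-complete. Given a ReLU network $f:\mathbb R^d\to\mathbb R^d$ with rational weights and invertible rules, decide whether every ReLU network $g$ with $g_\sharp p=f_\sharp p$ computes the same function as $f$.*

*On the hard instances, the answer is yes exactly when $(f,p)$ is MID against all PWA–GMM estimators.*

*Proof sketch.* A small network folds exponentially many cells onto one square, and marks each cell with a bump whose height encodes a colour. Cells correspond to edges of a square lattice, and atoms to its vertices. The observed law records exactly the number of edges of each colour at each vertex. Deciding whether another colouring has these counts is NEXP-hard. ∎

By the nondeterministic time hierarchy theorem, this problem lies in neither NP nor coNP.

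### 4.5 Decidable cases and consequences

An estimator has *size at most $\kappa$* if it has at most $\kappa$ components and its decoder is affine on the cells of an arrangement of at most $\kappa$ hyperplanes.

**Proposition 7 (Decidable cases).** *For rational $(f,p)$, LID and MID are decidable against each of the following classes:*

1. *estimators of size at most a given $\kappa$;*
2. *estimators satisfying (AD);*
3. *continuous estimators satisfying (MST).*

*If $f$ is injective and $p$ satisfies (MST), then MID holds against all estimators.*

**Corollary 8.** *Consider rational models in dimension $8$ that satisfy all three contrasts.*

1. *LID and MID are $\Pi^0_1$-complete.*
2. *Any algorithm that accepts only LID models fails to accept some MID model, even if it is allowed to run forever.*
3. *For every computable function $\kappa$, some model of description length $n$ is MID against all estimators of size at most $\kappa(n)$, and yet is not LID.*

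## 5 Conclusion and prospects

For PWA–GMM models, identifiability is exactly as hard as non-halting. For ReLU networks with a fixed admissible two-component prior, it is coNEXP-complete. In both cases the prior has no affine symmetry, and the difficulty comes from linear relations among its affine images.

**Necessity.** Wu [18] conjectured that the difference between global and chamber-wise (AD) is essential for non-injective decoders. Theorem 5 confirms this on the estimator side. The LID and MID theorems of [18] both become false if the estimator satisfies only the chamber-wise condition. For injective decoders, Proposition 7 shows that (AD) can be dropped on both sides.

**Prospects.** A theory for more general component families inherits our lower bounds whenever it contains the Gaussian problem as a special case. We do not know the least dimension in which undecidability occurs, or the complexity for ReLU networks with a single Gaussian prior.

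**Limitations.** These are worst-case results about exact equality of laws. The priors are generic, but the decoders are specially constructed, so the results are compatible with generic identifiability. Theorem 6 concerns the decoder only.

## Appendix A. Proofs of main results

### A.1 Lemma 3 (A switch has two states)

Some coordinate is not reflected, and its mean distinguishes atoms with different $k$. Since the means differ in every coordinate, $\gamma N_k=\gamma'N_k$ holds exactly when $\gamma'\in\{\gamma,\gamma\tau_k\}$. The atoms are therefore the edges of the $K$-cube with vertex set $\Gamma$. Each edge has one even and one odd endpoint, so both $\Gamma^0$ and $\Gamma^1$ are covers.

Any $p$-cover $\mathcal B$ has $2^{K-1}$ elements, by mass. It has as many terms as there are atoms, so it uses each atom once. The weights are distinct, so each $\beta\in\mathcal B$ satisfies $\beta N_k\in\Gamma N_k$ for all $k$. By Lemma 2, $\beta$ is an isometry in each coordinate.

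In an unreflected coordinate, $\beta$ fixes two distinct means and is the identity. In the coordinate of $\tau_k$, it fixes the mean of $N_k$, so it is the identity or $\tau_k$. Thus $\mathcal B\subset\Gamma$, and $\mathcal B$ contains exactly one endpoint of every edge. The cube is connected, so $\mathcal B$ is $\Gamma^0$ or $\Gamma^1$. ∎

### A.2 Computing with switches

**Coordinates.** Write $z=(u,c,y)\in\mathbb R\times\mathbb R^K\times\mathbb R^5$. Further coordinates are left unchanged by all our maps and are omitted from the notation. Rescale and translate so that:

- $N_1$ and $N_2$ have $u$-means $1$ and $2$;
- $N_k$ has $c_k$-mean $0$;
- $N_1$ and $N_2$ have $y_i$-means $0$ and $1$, for every $i$.

Then $\rho_k:c_k\mapsto-c_k$ is a $k$-mirror, $r_i:y_i\mapsto-y_i$ is a 1-mirror, and $s_i:y_i\mapsto2-y_i$ is a 2-mirror.

Put $\langle n\rangle=(2n,2n+1)$ for $n\ge0$. An *up-step* in $y_i$ applies $r_i$ and then $s_i$, giving
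$$
\langle n\rangle\ \longmapsto\ -\langle n\rangle\ \longmapsto\ \langle n+1\rangle .
$$
A *down-step* is its reverse.

**Counter machines.** A two-counter machine has finitely many states, numbered by positive integers. An instruction leads from one state to another and does one of the following to one counter: test for zero, test for positivity, increment, decrement (if positive), or nothing. The machine is *deterministic* if any two distinct instructions leaving a state are the two tests of one counter. It is *reversible* if the same holds for instructions entering a state.

Morita [13] proved that from a Turing machine one can compute a deterministic reversible two-counter machine, with an initial configuration and a final state, that reaches the final state exactly when the Turing machine halts. The choice of instruction set matters here [4]. We delete all instructions leaving the final state.

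A *wire* is a pair $(V,\tau)$, where $V\subset\mathbb R^5$ is an open box, possibly unbounded, and $\tau$ is some $r_i$ or $s_i$. Its *source* is $V$ and its *target* is $\tau V$.

**Lemma 9 (Wiring).** *From $M$ one can compute finitely many wires, a unit cube $S$ and a box $H$ with the following properties. Let $T$ be the partial map equal to $\tau$ on the source of each wire $(V,\tau)$.*

- (a) *The sources and $H$ are pairwise disjoint. So are the targets and $S$.*
- (b) *No point has an infinite backward $T$-orbit.*
- (c) *Put $S_0=S$, and $S_{n+1}=TS_n$ while $S_n$ lies in a source. Each $S_n$ lies in one source, lies in $H$, or misses all of them. The sequence reaches $H$ if and only if $M$ halts.*
- (d) *The $y_5$-side of each $S_n$ has the form $\pm\langle t\rangle$. If the sequence is infinite, every $\langle t\rangle$ occurs.*

*Proof.* Encode counters $n_1,n_2$ in state $m$ at time $t$ by the cube
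$$
\langle n_1\rangle\times\langle n_2\rangle\times\langle m\rangle\times\langle m\rangle\times\langle t\rangle .
$$
We call $y_5$ the clock. Let $S$ encode the initial configuration at time $0$. Let $H=(0,\infty)^2\times\langle m_f\rangle^2\times(0,\infty)$, where $m_f$ is the final state.

Consider an instruction from $m$ to $m'$ acting on counter $i$. Define $G\subset(0,\infty)^2$ by $y_i<1$ for a zero test, by $y_i>2$ for a positive test or decrement, and by no further condition otherwise. Let $G'$ be $G$ translated in $y_i$ by $2$ for an increment, $-2$ for a decrement, and $0$ otherwise. By determinism, the sets $G$ of instructions leaving one state are disjoint. By reversibility, the sets $G'$ of instructions entering one state are disjoint.

Start from the *initial box* $G\times\langle m\rangle^2\times(0,\infty)$ and apply the following reflections, one at a time.

1. Move $y_3$ from $\langle m\rangle$ to $\langle m'\rangle$ by $|m-m'|$ up-steps or down-steps.
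2. For an increment or decrement, apply the first reflection of that step in $y_i$.
3. Apply $r_5$.
4. For an increment or decrement, apply the second reflection in $y_i$.
5. Move $y_4$ from $\langle m\rangle$ to $\langle m'\rangle$ as in step 1.
6. Apply $s_5$.

Each reflection, with the box to which it is applied, is a wire. This chain ends at the *final box* $G'\times\langle m'\rangle^2\times(2,\infty)$.

The non-final boxes fall into three classes, distinguished by signs.

- *Both counters and the clock are positive.* Then $y_4$ determines $m$, the counters determine the instruction, and $y_3$ determines the position in its chain.
- *A counter is negative.* Then $y_4$ determines $m$, which has only one outgoing instruction. The sign of the clock determines the position.
- *Both counters are positive and the clock is negative.* Then $y_3$ determines $m'$, the counters determine the instruction, and $y_4$ determines the position.

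So the non-final boxes, which are the sources, are pairwise disjoint. Among them, only initial boxes can meet $H$, $S$ or a final box. No initial box meets $H$, because no instruction leaves $m_f$. The final boxes are pairwise disjoint by reversibility, and they miss $S$ because their clock exceeds $2$. The targets are the non-initial boxes, so (a) follows.

A backward orbit runs through whole chains, apart from a possible first partial chain. Each whole chain lowers a positive clock by $2$, which proves (b). A configuration cube lies in the initial box of the applicable instruction, if there is one, and misses all other sources. Its chain carries it to the next configuration at the next time. This proves (c) and (d). ∎

**Gadgets.** Let $C^\pm=\{c:\pm c_1\cdots c_K>0\}$. We define one gadget $e$ for each wire, and two more. Each has a switch group $\Gamma_e$ and two regions in $(c,y)$-space.

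| Gadget $e$ | Generators of $\Gamma_e$ | $D_e^0$ | $D_e^1$ |
|---|---|---|---|
| wire $(V,\tau)$, $\tau$ a $k$-mirror | $\tau$ and $\rho_j$ for $j\ne k$ | $(C^+\times V)\cup(C^-\times\tau V)$ | $(C^-\times V)\cup(C^+\times\tau V)$ |
| start | $\rho_1,\dots,\rho_K$ | $C^-\times S$ | $C^+\times S$ |
| stop | $\rho_1,\dots,\rho_K$ | $C^+\times H$ | $C^-\times H$ |

The regions $D_e^0$ are pairwise disjoint by Lemma 9(a). Each generator of $\Gamma_e$ exchanges $D_e^0$ and $D_e^1$.

Let $W_e$ be the part of $D_e^0$ on which $c_j>0$ for all $j\ne k$, taking $k=1$ for start and stop. The group $\Gamma_e^0$ acts simply transitively on the signs of these $K-1$ coordinates. Hence the sets $\gamma W_e$, for $\gamma\in\Gamma_e^i$, partition $D_e^i$.

A *setting* is a choice of polyhedral sets $U_e\subset(0,1)\times W_e$. These may depend on the omitted coordinates. Put $E_e^i=\bigcup_{\gamma\in\Gamma_e^i}\gamma U_e$. The setting is *balanced* if
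$$
\sum_e\mathbf 1_{E_e^0}=\sum_e\mathbf 1_{E_e^1}\quad\text{almost everywhere}. \tag{2}
$$

**Lemma 10 (Balance).** *If $M$ halts, there is a balanced setting with $U_{\rm start}=(0,1)\times W_{\rm start}$. If $M$ does not halt, all sets in a balanced setting are null.*

*Proof.* Suppose $S_n\subset H$. The cubes $S_0,\dots,S_n$ are disjoint, since $T$ is injective and $S$ misses its range. In the table, replace each $V$ by the union of those cubes that it contains, and replace $H$ by $S_n$. Multiplying the resulting regions by $(0,1)$ gives the sets $E_e^i$ of a setting. Both sides of (2) then equal the indicator of $(0,1)\times\mathbb R^K\times\bigcup_jS_j$.

Now suppose that $M$ does not halt, and take a balanced setting. Let $E$ be the part of $\bigcup_eE_e^0$ with $c\in C^+$, and let $F=E^1_{\rm start}$. For a wire we have $E_e^1=\tau E_e^0$. Restricting (2) to $C^+$ therefore gives
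$$
E=F\cup T(E),
$$
where $T$ acts on $y$ wherever it is defined. Iterating this identity and using Lemma 9(b), we obtain
$$
E=\bigcup_{n\ge0}T^nF \tag{3}
$$
up to a null set.

Assume that $F$ has positive measure. Every point of $E$ lies over a source or over $H$. By (3) and Lemma 9(c), the sequence $S_n$ cannot end outside $H$, so it is infinite. By Lemma 9(d), $E$ has positive measure in every slab $\{y_5\in\langle t\rangle\}$, and is null in the gaps between these slabs.

But $E$ is a finite union of convex polyhedra. One of them meets two such slabs in positive measure, and hence also meets a gap in positive measure. This is a contradiction.

Thus $F$ is null, and by (3) so is $E$. The first fact makes $U_{\rm start}$ null. For every other gadget, each $\Gamma_e^0$-orbit in $D_e^0$ has a point with $c\in C^+$, so the second makes $U_e$ null. ∎

### A.3 Theorem 4 (MID is undecidable)

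**Step 1: The decoder.** Number the gadgets $e=1,\dots,n$, and put $\nu=n2^{K-1}+1$. Choose an integer $L>3\nu+3+2\max_k|\mu_{k,u}|$, where $\mu_{k,u}$ is the $u$-mean of $N_k$. Let $\eta_e$ translate $u$ by $eL$, and let $\sigma$ negate $u$.

List the maps $\eta_e\gamma$, for $\gamma\in\Gamma_e^0$, as $A_1,\dots,A_{\nu-1}$. Put $A_\nu=\sigma$. Define $f_0$ on $\{u>0\}$ by
$$
f_0=\begin{cases}
\eta_e\gamma&\text{on }(0,1)\times\gamma W_e,\quad\gamma\in\Gamma_e^0,\\
A_j&\text{on }\Omega_j=\{3j<u<3j+3\},\quad1\le j\le\nu,\\
\sigma&\text{elsewhere.}
\end{cases}
$$
Let $f_M$ equal $f_0$ on $\{u>0\}$ and $\eta_{n+1}\sigma$ on $\{u<0\}$.

Each $\gamma$ is its own inverse, so the active set on $\eta_e((0,1)\times W_e)$ is $\eta_e\Gamma_e^0$. Everywhere else, at most one rule is active.

**Step 2: The contrasts.** Lemma 2 gives (MST). The atoms within a gadget are distinct by Lemma 3. All other pairs of atoms have different $u$-means, by admissibility and the choice of $L$. This gives (AD).

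The rule $A_j$ is the only active rule on $A_j\Omega_j$, and it becomes inactive across the image of $\{u=3j\}$. The rule $\eta_{n+1}\sigma$ is the only active rule on its image half-space, and leaves across its boundary. This gives (USB).

**Step 3: The estimators.** Some chamber has exactly one active rule. By Lemma 1, the prior of any estimator is then an affine image of $p$. After reparametrizing, we may assume that it equals $p$.

On chambers with one active rule, (MST) forces the estimator to use that rule. On $\eta_e((0,1)\times W_e)$, Lemma 3 forces its active set to be $\eta_e\Gamma_e^0$ or $\eta_e\Gamma_e^1$. Write $\eta_eU_e$ for the polyhedral set on which the second case occurs. The indicators of the estimator's rule domains then sum to
$$
1-\sum_e\mathbf 1_{E_e^0}+\sum_e\mathbf 1_{E_e^1}.
$$
These domains partition $\mathbb R^d$ exactly when the setting is balanced. Conversely, each balanced setting defines a PWA map in this way, and Lemma 1 makes it an estimator. It equals $f_M$ exactly when all $U_e$ are null.

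By (MST), the only possible affine link between two models with prior $p$ is the identity. The theorem now follows from Lemma 10. ∎

### A.4 Theorem 5 (The hierarchy is undecidable)

Now $K=2$. Put
$$
q=w_1N_1+w_2\,\sigma N_2 .
$$
This prior is admissible, with $u$-means $1$ and $-2$. An affine map from $q$ to $p$ would match the components by weight. By Lemma 2 it would preserve the distance between their $u$-means. That distance is $3$ for $q$ and $1$ for $p$, so no such map exists.

**Lemma 11 (Folded covers).** *Let $a$ be a 1-mirror and $b$ a 2-mirror, in distinct coordinates other than $u$. Let $\Gamma=\langle a,b\rangle$. The following table lists all $p$-covers and $q$-covers of $\sum_{\beta\in\mathcal B}\beta p$.*

| Type | $\mathcal B$ | $p$-covers | $q$-covers |
|---|---|---|---|
| I | $\{1,\sigma\}$ | $\{1,\sigma\}$ | $\{1,\sigma\}$ |
| II | $\{1,\sigma ab\}$ | $\{1,\sigma ab\}$ | $\{a,\sigma b\}$ |
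| III | $\Gamma^0\cup\sigma\Gamma^0$ | $\Gamma^i\cup\sigma\Gamma^j$, $i,j\in\{0,1\}$ | $\Gamma^i\cup\sigma\Gamma^j$, $i,j\in\{0,1\}$ |

*Each of these covers uses every atom once. Moreover, any GMM that covers both a type I measure and a type II measure is an affine image of $p$ or of $q$.*

*Proof.* Each measure has $2|\mathcal B|$ distinct atoms. Those of weight $w_1$ have covariance $\Sigma_1$ and $u$-mean $\pm1$. Those of weight $w_2$ have covariance $\Sigma_2$ and $u$-mean $\pm2$.

By counting, a $p$-cover or $q$-cover uses each atom once. By Lemma 2, its rules are isometries in each coordinate. The available $u$-means force each rule to act as $u\mapsto\pm u$. The cover therefore splits into two independent covers, one for each sign.

For type I, the two measures to be covered are $p,\sigma p$ in the case of $p$, and $q,\sigma q$ in the case of $q$. For type II, they are $p,\sigma ab\,p$, or
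$$
w_1N_1+w_2\,\sigma aN_2=a\,q,\qquad w_1\,\sigma bN_1+w_2N_2=\sigma b\,q .
$$
In these cases (MST) determines the rules. For type III, apply Lemma 3 to each half.

Now let $q'$ cover measures of both types I and II. Each cover has two rules and four distinct atoms, so $q'$ has at least two components.

Suppose that it has at least three. Then two components share a covariance $\Sigma'$, and a third has covariance $\Sigma''\ne\Sigma'$. Let $\delta$ be the difference between the means of the first two. The linear part of every rule in either cover conjugates $\Sigma''\Sigma'^{-1}$ to $(\Sigma_2\Sigma_1^{-1})^{\pm1}$, whose eigenlines are the coordinate axes.

In type I, the means of atoms with equal covariance differ only in $u$. So $\delta$ is an eigenvector of $\Sigma''\Sigma'^{-1}$. In type II they differ in two coordinates, so $\delta$ is not an eigenvector. This is a contradiction.

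Thus $q'$ has two components, and each atom is used once. Its weights belong to $\{w_1,w_2\}$ and sum to one, so they are $w_1$ and $w_2$. A rule of the type I cover now carries $q'$ to one of $p,\sigma p,q,\sigma q$. ∎

*Proof of Theorem 5.*

**Step 1: The decoder.** For each gadget, choose $\theta=r_is_{i'}$ with $i\ne i'$ such that its group moves neither $y_i$ nor $y_{i'}$. This is possible because the group moves at most one $y$-coordinate. Let $\theta_j$ be the choice for the gadget of $A_j$, and put $\theta_\nu=r_1s_2$.

Define $f_M(u,c,y)=f_0(|u|,c,y)$, with two modifications.

- Use the rule $\eta_{\rm start}$ on all of $(0,1)\times D^0_{\rm start}$. Use $\eta_{\rm start}\sigma\rho_1\rho_2$ on all of $(-1,0)\times D^0_{\rm start}$.
- For each $j$, use $A_j\theta_j$ on $\{3j+2<u<3j+3\}$. Use $A_j\theta_j\sigma$ on $\{-3j-3<u<-3j-1\}$.

The rules of $f_M$ are exactly the maps $A_j$, $A_j\sigma$, $A_j\theta_j$ and $A_j\theta_j\sigma$. On the three consecutive unit slabs of $A_j\Omega_j$, the active sets are
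$$
\{A_j,A_j\sigma\},\qquad\{A_j,A_j\theta_j\sigma\},\qquad\{A_j\theta_j,A_j\theta_j\sigma\}. \tag{4}
$$

**Step 2: The contrasts.** Each of the four rules in (4) is the only one to enter or the only one to leave at one of the two boundaries. This gives (USB).

The $u$-mean of an atom determines its gadget (or that $j=\nu$), its component, and whether the final factor $\sigma$ is present. Its means in the coordinates moved by $\theta_j$ determine whether $\theta_j$ is present. Lemma 3 then determines $A_j$. This gives (AD).

**Step 3: The estimators.** Up to composition on the left with an affine bijection, every nonempty active set has one of the types in Lemma 11. The start gadget and the middle slabs in (4) have type II. The other gadgets have type III, and the rest has type I. By Lemma 11, we may assume that an estimator has prior $p$ or $q$.

Its covers are forced except on the type III regions. There it chooses polyhedral sets $U_e^+$ and $U_e^-$ on which to use the odd rules, one set for each latent half-space $\{\pm u>0\}$.

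We compare its rule domains with those of $f_M$. Type I regions cause no change. A middle slab in (4) is pulled back to the same two latent slabs under either prior, because these slabs are invariant under reflections of $y$.

The start region is pulled back under $p$ to $(0,1)\times D^0_{\rm start}$ and its image under $\sigma$. Under $q$, its rules are $\eta_{\rm start}\rho_1$ and $\eta_{\rm start}\sigma\rho_2$. It is then pulled back to $(0,1)\times D^1_{\rm start}$ and its image under $\sigma$.

The choices therefore define a PWA map exactly when both $(U_e^+)$ and $(U_e^-)$ are balanced, where
$$
U^\pm_{\rm start}=\varnothing\ \text{ for the prior }p,\qquad U^\pm_{\rm start}=(0,1)\times W_{\rm start}\ \text{ for the prior }q .
$$

If $M$ does not halt, Lemma 10 excludes $q$ and forces the decoder with prior $p$ to be $f_M$. So MID holds.

If $M$ halts, use the setting of Lemma 10 on both half-spaces. This gives an estimator with prior $q$, so LID fails. The estimator satisfies (MST) by Lemma 2, and chamber-wise (AD) by Lemma 11. ∎

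### A.5 Theorem 6 (ReLU decoders)

Normalize the first two coordinates so that $N_1$ and $N_2$ have means $(0,0)$ and $(1,1)$ there. Our maps leave all other coordinates unchanged, and we omit them.

Let $\mathbb L$ be the graph on $(2\mathbb Z)^2\cup(2\mathbb Z+1)^2$ that joins points differing by $(\pm1,\pm1)$. It is a rotated square lattice. For $R$ a power of two, let $\Lambda_R$ be its set of edges in $[-2R,2R+1]^2$. A *recolouring* of a colouring $\lambda$ of $\Lambda_R$ is a different colouring with the same number of edges of each colour at each vertex.

**Lemma 12 (Recolouring).** *Given $R$ in binary and a Boolean circuit computing $\lambda$, it is NEXP-hard to decide whether a recolouring exists.*

*Proof.* We reduce from succinct 3SAT, where a circuit outputs the clause with a given binary index. This problem is NEXP-complete [3, 14].

*Equations.* Introduce a $0/1$ unknown for each literal, with an equation $\ell+\bar\ell=1$ for each variable. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
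$$
\bar\ell_1+t_1+t_2=1,\qquad\ell_2+t_2+t_3=1,\qquad\bar\ell_3+t_3+t_4=1,
$$
with four new $0/1$ unknowns. These equations are solvable exactly when the clause is true.

Replace every right-hand side by one further unknown $x_0$. We obtain a system
$$
\sum_{i=1}^na_{ki}x_i=x_0\qquad(1\le k\le m), \tag{5}
$$
whose coefficients $a_{ki}\in\{0,1\}$ are computable in polynomial time from $k$ and $i$. Every unknown occurs, so (5) has a nonzero $0/1$ solution exactly when the formula is satisfiable.

*A graph with lists.* Work in the square lattice, with rows $0,\dots,2n+1$ and columns $1,\dots,2m+2$. For $0\le i\le n$, let $O_i$ be the boundary cycle of the rectangle formed by rows $2i$ and $2i+1$. Let $o_{ki}$ be its edge in row $2i$ between columns $2k$ and $2k+1$. Include also all vertical edges in columns $2,\dots,2m+1$, called *column edges*.

Give each edge a list of two allowed colours. Column edges have the list $\{\text{red},\text{blue}\}$. Edges of $O_i$ have $\{i,\text{red}\}$, except that $o_{ki}$ has $\{i,\text{blue}\}$ when $i=0$ or $a_{ki}=1$.

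Initially, colour $i$ occupies one of the two perfect matchings of $O_i$. For $i\ge1$ it is the matching containing the edges $o_{ki}$, and for $i=0$ it is the other one. A column edge between rows $h$ and $h+1$ is red for even $h$ and blue for odd $h$.

Consider a colouring from these lists with the same counts at every vertex. Colour $i$ again forms a perfect matching of $O_i$. Let $x_i\in\{0,1\}$ record whether this matching has changed.

In column $2k$ or $2k+1$, let $\delta_h\in\{0,1\}$ record whether the edge between rows $h$ and $h+1$ has changed. Put $\delta_{2n+1}=0$. Preservation of the blue counts says exactly that
$$
\delta_0=x_0,\qquad\delta_{2i+1}=\delta_{2i}\quad(0\le i\le n),\qquad\delta_{2i}=\delta_{2i-1}-a_{ki}x_i\quad(1\le i\le n).
$$
These equations have a $0/1$ solution $\delta$ exactly when the $k$th equation of (5) holds, and $x=0$ forces $\delta=0$. Once all other counts are preserved, so are the red counts. Thus recolourings from the lists correspond to nonzero solutions of (5).

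*Removing the lists.* Enlarge the drawing by a factor of three. Replace an edge with list $\{\chi,\chi'\}$ and initial colour $\chi$ by a path coloured $\chi,\chi',\chi$. Embed the result in a sufficiently large $\Lambda_R$, and give every unused edge its own colour.

A colour used on a single edge cannot move. The counts at the interior vertices of each path then allow only $\chi,\chi',\chi$ or $\chi',\chi,\chi'$. This enforces the lists. The colour of an edge is computable in polynomial time from its coordinates, which gives the required circuit. ∎

*Proof of Theorem 6.*

**Step 1: Folding.** Let $\mathcal G$ be the group of maps $(z_1,z_2)\mapsto(\pm z_1+2n_1,\pm z_2+2n_2)$ with $n_1,n_2\in\mathbb Z$. Identify $\gamma\in\mathcal G$ with the edge joining $\gamma(0,0)$ and $\gamma(1,1)$. This is a bijection onto the edges of $\mathbb L$.

The two weighted atoms of $\gamma p$ are determined by the two endpoints. So for a finite edge set $\mathcal E$, the measure $\sum_{\gamma\in\mathcal E}\gamma p$ determines, and is determined by, the vertex degrees of $\mathcal E$.

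Define the continuous map
$$
\pi(t)=\begin{cases}t+2R,&t<-2R,\\ \operatorname{dist}(t,2\mathbb Z),&|t|\le2R,\\ t-2R,&t>2R,\end{cases}
$$
and put $\Pi=\pi\times\pi$. Its rules belong to $\mathcal G$, and its active set on $Q=(0,1)^2$ is $\Lambda_R$. At almost every point, its active set consists of all edges of $\mathbb L$ in some rectangle. When both coordinates lie outside $[0,1]$, exactly one rule is active.

**Step 2: The decoder.** Let $\lambda$ take values in $\{0,\dots,2^\ell-1\}$. Put
$$
\psi(\xi)=\max\Bigl(0,\min\bigl(\xi_1-\tfrac14,\ \xi_2-\xi_1,\ \tfrac54-2\xi_1-\xi_2\bigr)\Bigr).
$$
Then $0\le\psi\le1$, and the support of $\psi$ is a triangle $\Delta\subset[\frac14,\frac34]^2$. This triangle splits into three pieces $\Delta_j$ on which $\psi$ is affine, with $\partial_1\psi=1,-1,-2$ respectively.

For a colour $\chi$, define
$$
h_\chi(\xi)=\xi+\varepsilon(1+2^{-\ell}\chi)\,\psi(\xi)\,(1,0),
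$$
and let $B_{\chi j}$ be its rule on $\Delta_j$. The determinants of the maps $B_{\chi j}$ and of the identity are pairwise distinct, and lie in $[1-4\varepsilon,1+2\varepsilon]$.

Let $D=\det\Sigma_2/\det\Sigma_1\ne1$. Fix a rational $\varepsilon>0$, depending only on $p$, so small that these determinants are positive and the square of any ratio of two of them lies strictly between $D$ and $1/D$.

Define $f_\lambda=h_{\lambda(\gamma)}\circ\gamma$ on each cell $\gamma^{-1}Q$ with $\gamma\in\Lambda_R$, and $f_\lambda=\Pi$ elsewhere. This map is continuous, because every $h_\chi$ is the identity near $\partial Q$. Its rules are invertible.

**Step 3: A network of polynomial size.** To compute $\pi(t)$, start from $t+2R$. Apply the maps $s\mapsto\min(s,2^j-s)$ for $2^j=4R,2R,\dots,2$, and then add $2\max(t-2R,0)$.

Where $\psi(\Pi z)>0$, each $z_i+2R$ lies in $[0,4R+1]$ and has fractional part in $[\frac14,\frac34]$. Its integer binary digits can then be extracted from the top down. Given the current remainder $s$, the digit of weight $2^j$ is $\min(1,\max(0,4(s-2^j)))$.

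Simulate Boolean gates by $\min$ and $s\mapsto1-s$. This gives functions $\lambda_0(z),\dots,\lambda_{\ell-1}(z)$ that take values in $[0,1]$ everywhere, and equal the digits of the cell's colour wherever $\psi(\Pi z)>0$. Hence, for all $z$,
$$
f_\lambda(z)=\Pi z+\varepsilon\Bigl(\psi(\Pi z)+\sum_{j<\ell}2^{j-\ell}\min\bigl(\lambda_j(z),\psi(\Pi z)\bigr)\Bigr)(1,0).
$$
This is a ReLU network that can be constructed in polynomial time.

**Step 4: The estimators.** If $\lambda'$ is a recolouring, Step 1 shows that $f_{\lambda'}$ and $f_\lambda$ have the same local mixtures. So $f_{\lambda'}$ is a different ReLU decoder with the same output law, and MID fails by (MST).

Conversely, take any estimator, with decoder $g$. Some chamber has one active rule, so we may assume that its prior is $p$. Each of its rules $\beta$ satisfies
$$
\beta N_1=B\gamma N_k,\qquad\beta N_2=B'\gamma'N_{k'},
$$
where $\gamma,\gamma'\in\mathcal G$, and $B,B'$ are among the identity and the maps $B_{\chi j}$. Taking determinants of the covariances gives
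$$
D=\Bigl(\frac{\det B'}{\det B}\Bigr)^2\frac{\det\Sigma_{k'}}{\det\Sigma_k}.
$$
By the choice of $\varepsilon$, this forces $(k,k')=(1,2)$, and then $B=B'$. Lemma 2 now gives $B^{-1}\beta\in\mathcal G$.

Atoms belonging to different $B$ have different covariance determinants. Lemma 1 therefore says the following: for each $B$ and almost every $x$, the edge set
$$
\{\gamma:B\gamma\text{ is active at }x\}
$$
has the same vertex degrees for $g$ as for $f_\lambda$.

For $B$ the identity, this set for $f_\lambda$ is empty or consists of all edges in a rectangle. Such a set is determined by its degrees. Hence $g=f_\lambda$ outside $\Pi^{-1}\Delta$.

For $B=B_{\chi j}$ and $x=B\xi$, the set for $f_\lambda$ is $\lambda^{-1}(\chi)$ if $\xi\in\Delta_j$, and is empty otherwise. So $g$ can use $B_{\chi j}\gamma$ only for $\gamma\in\Lambda_R$, and only on $\gamma^{-1}\Delta_j$. Almost every latent point has exactly one rule. For almost every $\xi\in\Delta$, there is therefore a colouring $\lambda_\xi$ of $\Lambda_R$ with
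$$
g(\gamma^{-1}\xi)=h_{\lambda_\xi(\gamma)}(\xi),
$$
and it has the same colour counts as $\lambda$. If $\lambda$ has no recolouring, then $g=f_\lambda$.

Lemma 12 now gives coNEXP-hardness. We have also proved the last assertion of the theorem.

**Step 5: Membership.** A network $f$ has at most exponentially many affine pieces. They have polynomial bit size and can be listed in exponential time. Its output law has a density, so any network $g$ with the same law also has invertible rules.

A rule of $g$ sends $N_1,N_2$ to two atoms $\mathcal N(m_1,\Sigma_1')$ and $\mathcal N(m_2,\Sigma_2')$ of $f$. Its linear part then sends
$$
(\Sigma_2\Sigma_1^{-1})^j(\mu_2-\mu_1)\ \longmapsto\ (\Sigma_2'\Sigma_1'^{-1})^j(m_2-m_1),\qquad0\le j<d .
$$
The vectors on the left form a basis, by admissibility and the Vandermonde determinant. So each pair of atoms gives at most one candidate rule, which is rational and has polynomial bit size.

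Consider the arrangement of all hyperplanes on which two distinct candidates agree. A continuous $g$ can change its rule only across such a hyperplane, so it is affine on each cell. Since $d$ is fixed, there are at most exponentially many cells.

Guess a candidate for each cell. Check continuity, check that $g\ne f$, and check the condition of Lemma 1 on the overlay of all branch images. This takes exponential time. Every continuous PWA map is computed by a ReLU network [1], so the complement of the problem lies in NEXP. ∎

### A.6 Proposition 7 and Corollary 8

*Proof of Proposition 7.* Estimators of size at most $\kappa$ have finitely many combinatorial descriptions, each with finitely many real parameters. By Lemma 1, equality of laws says that, at every point off finitely many hyperplanes, each active atom has the same total weight on both sides. This is a first-order statement over the real field.

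The conclusions of LID and MID are also first-order, as are continuity, (AD) and (MST). The first-order theory of the real field is decidable [16], which proves case 1. It remains to compute a size bound in the other two cases.

Let $a$ be the number of distinct atoms of the true model. Let $h\ge1$ bound the number of hyperplanes needed to cut out its branch images. Every atom of an estimator is a true atom, so an estimator has at most $a$ components.

Under (AD), it also has at most $a$ rules. Fix an atom of one rule. That rule is active exactly where this atom occurs in $\mathcal M(x)$, so its image is cut out by the same $h$ hyperplanes. The size is therefore at most $ah$.

Under (MST), a rule is determined by its images of the components, so there are at most $a^a$ rules. A continuous decoder changes its rule only across hyperplanes on which two rules agree. The size is therefore at most $a^{2a}$.

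Finally, let $f$ be injective. Every nonempty active set has one element. By Lemma 1, the prior of an estimator is an affine image of $p$. After reparametrization, (MST) forces the same active rule almost everywhere, so the decoders coincide. ∎

*Proof of Corollary 8.* Running case 1 of Proposition 7 for $\kappa=1,2,\dots$ detects every failure of LID or MID. Both properties are therefore $\Pi^0_1$, and Theorem 5 with a rational prior gives hardness.

If an algorithm accepted all MID models and only LID models, it would accept the model $(f_M,p)$ of Theorem 5 exactly when $M$ does not halt. This is impossible, because non-halting is not recursively enumerable.

If the third claim failed for a computable $\kappa$, then $M$ would halt exactly when $(f_M,p)$ fails MID against estimators of size at most $\kappa(n)$, where $n$ is its description length. Proposition 7 would then decide the halting problem. ∎
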